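# Self-Adaptation of Individual Step-Sizes Diverges on Every Fitness Function below a Critical Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the classical evolution strategy with $n$ self-adapted step-sizes, log-normal mutation, standard learning rates, and arithmetic multi-recombination of the step-sizes. This recombination biases $\log\sigma$ upwards, and we ask when selection can cancel the bias. With dominant recombination of the object parameters it cannot. In large dimension the strategy diverges geometrically, with probability one, on every measurable fitness function and for every parent number $\mu\ge2$. With intermediate recombination the same holds below a critical parent number, asymptotically $\sqrt n/(4c^2-1)$, where $c$ is the selection intensity. The constant is sharp: above it, the strategy approaches the optimum of the sphere geometrically over $n^\gamma$ generations, for any $1/2<\gamma<1$. The proof expresses the selection pressure on the step-sizes as the divergence of a vector field and bounds its time average by time reversal.

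**Keywords**

Evolution strategy, self-adaptation, individual step-sizes, recombination bias, divergence, population size.

## 1 Introduction

In the classical self-adaptive evolution strategy (ES), each coordinate of the search space has its own step-size (Bäck and Schwefel, 1993; Schwefel, 1995). Given $\sigma\in(0,\infty)^n$, descendant $k=1,\dots,\lambda$ is generated by

$$Y_k=\tau_0N_k\mathbf 1+\tau\xi_k,\qquad \sigma_k=\sigma e^{Y_k},\qquad X_k=\mathrm{Rec}_k+\sigma_kz_k . \tag{1}$$

Here $N_k\in\mathbb R$ and $\xi_k,z_k\in\mathbb R^n$ are independent standard normal, vector operations are componentwise, and $\mathrm{Rec}_k$ is a recombinant of the parents. The $\mu$ best descendants become the new parents, and the arithmetic mean of their $\sigma_k$ becomes the new $\sigma$. The standard learning rates are $\tau_0^2=1/(2n)$ and $\tau^2=1/(2\sqrt n)$.

Hansen (2006) proposed to understand self-adaptation through the bias that each operator exerts on $\log\sigma$. He analyzed selection on linear functions and showed that arithmetic recombination has a positive bias. With this bias he interpreted an observation of Kursawe (1995), who had seen strategies with $100$ step-sizes diverge. According to this interpretation, the bias has to be offset by selection, which becomes harder as the number of step-sizes grows, or by intermediate recombination of the object parameters. The interpretation was not proved, and it leaves open how much either mechanism can achieve.

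Later theory mostly concerns a single step-size and particular classes of functions. Auger (2005) established log-linear behavior of the self-adaptive $(1,\lambda)$-ES on the sphere. For derandomized step-size rules, Touré et al. (2023) proved log-linear behavior on scaling-invariant functions, with the sign of the rate left to simulation. Gissler (2026) obtained the sign on quadratic functions for small learning rates. Self-adaptation with recombination, including its bias, has been studied through approximate evolution equations on model functions (Meyer-Nieberg, 2007; Omeradzic and Beyer, 2024). Rudolph (2001) proved premature convergence of an elitist strategy on a multimodal example. We know of no proof that (1) diverges on the sphere with its standard parameters.

We prove the following for $n\to\infty$ and $\mu/\lambda\to\alpha\in(0,1)$. Let $\varphi$ be the standard normal density, $\zeta_\alpha$ its upper $\alpha$-quantile, and $c=\varphi(\zeta_\alpha)/\alpha$.

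- With dominant recombination of the object parameters, the strategy diverges on **every** measurable function, from every initial state, for every $\mu\ge2$ (Theorem 2).
- With intermediate recombination, the same is true if
$$\lim\frac{\mu}{\sqrt n}<\frac1{(4c^2-1)_+} \tag{2}$$
(Theorem 1).
- Neither the constant in (2) nor our bound on the divergence rate for $\mu$ of order $\sqrt n$ can be improved. The sphere attains both over any horizon $n^\gamma$ with $1/2<\gamma<1$ (Theorem 3).

Nothing is assumed about the fitness function, so the proof cannot use its geometry. We show that selecting short steps contracts volume in search space, and that a population of given size can sustain only a limited contraction. The second step compares the process with a time-reversed one. This idea comes from diffusion theory (Föllmer, 1985; Lyons and Zheng, 1988) and has been used in population genetics (Mustonen and Lässig, 2010).

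Section 2 derives the threshold heuristically. Section 3 defines the algorithm and computes its bias. Sections 4 and 5 prove the divergence results, Section 6 treats the sphere, and Section 7 concludes.

## 2 Motivation: Bias and Selection Are of Equal Order

Write $\tau_0^2=a/n$ and $\tau^2=2b/\sqrt n$, so that the standard setting is $a=1/2$, $b=1/4$. For large $\mu$, recombination raises each $\log\sigma_i$ by about $\tau^2/2=b/\sqrt n$ per generation. Selection can shift the mean of the $N_k$ by a constant. This changes every $\log\sigma_i$ by an amount of order $\tau_0$, which is again $1/\sqrt n$.

Consider the sphere with intermediate recombination, $\mu\approx\kappa\sqrt n$, centroid $x$, and all step-sizes close to $e^L$. Put $y=|x|^2/(ne^{2L})$. A normal approximation of the kind used in progress rate theory (Beyer, 2001) gives a selection pressure

$$d(y)=\frac{2c}{\sqrt{2+4a+4y}} \tag{3}$$

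towards short steps. With $\sqrt n$ generations as the time unit, it suggests

$$\dot L=b-a\,d(y),\qquad \dot y=F(y):=\frac1\kappa-2y\big(b+(1-a)d(y)\big). \tag{4}$$

For $a\le1$ the function $F$ is strictly decreasing and has one positive zero $y_*$. Define

$$r(\kappa)=b-a\,d(y_*),\qquad \kappa_c=\frac{ab}{\big(2a^2c^2-(1+2a)b^2\big)_+}\in(0,\infty]. \tag{5}$$

We have $r(\kappa)>0$ if and only if $y_*>a^2c^2/b^2-a-\frac12$. If this number is positive, evaluating $F$ there shows that the condition means $\kappa<\kappa_c$. Otherwise the condition always holds and $\kappa_c=\infty$. In the standard setting $\kappa_c$ is the right side of (2).

Table 1: The critical value of $\mu/\sqrt n$ for the standard learning rates.

| $\alpha$ | 0.15 | 0.25 | 0.5 | $\ge0.7$ |
|---|---|---|---|---|
| $\kappa_c$ | 0.115 | 0.183 | 0.647 | $\infty$ |

In the standard setting, (4) gives $\dot L=(1-2c)/4$ at $y=0$, which is negative for the usual truncation ratios. Thus there are states in which selection beats the bias, and divergence cannot follow from the sign of the one-generation drift. We have to show that no fitness function can keep the strategy in such states.

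## 3 The Evolutionary Algorithm

The state consists of $\mu$ parents and the vector $\sigma$. Descendants are generated by (1) and ranked by a Borel function $f:\mathbb R^n\to\mathbb R$, which is minimized. Ties are broken by independent uniform labels. We write $\langle\cdot\rangle$ for the average over the $\mu$ selected descendants and use primes for the next generation, so that $\sigma'=\sigma\langle e^Y\rangle$. There are two variants.

- $\mathrm{ES_{IA}}$ (intermediate recombination): $\mathrm{Rec}_k$ is the centroid of the parents.
- $\mathrm{ES_{DA}}$ (dominant recombination): coordinate $i$ of $\mathrm{Rec}_k$ is copied from parent $J_{k,i}$, where the $J_{k,i}$ are independent and uniform.

**Assumption 1 (Learning rates)** *$\tau_0^2=a/n$ and $\tau^2=2b/\sqrt n$, with constants $0<a\le1$ and $b>0$.*

**Assumption 2 (Population)** *The numbers $2\le\mu<\lambda$ may depend on $n$, and $\mu/\lambda\to\alpha\in(0,1)$.*

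Limits refer to $n\to\infty$, possibly along a subsequence. Constants $C$ and all asymptotic estimates are **uniform in $f$ and in the state**. They may depend on parameters fixed before $n\to\infty$.

Let $L_t=\frac1n\sum_i\log\sigma_i^{(t)}$ be the mean logarithmic step-size in generation $t$.

**Definition 1** *The strategy diverges universally with rate $r$ if for each $\varepsilon>0$ there is a $C$ such that*
$$\mathrm P\Big(L_t\ge L_0+(r-\varepsilon)\frac t{\sqrt n}-C\log n\ \text{ for all }t\ge0\Big)\to1,$$
*uniformly over all Borel functions $f$ and all initial states. Here $r$ may depend on $n$, but is bounded below by a positive constant.*

**Proposition 1** *Suppose that the strategy diverges universally with rate $r$, and let $x^*\in\mathbb R^n$.*

1. *With probability tending to one, no descendant ever comes within distance $n^{-C}\lambda^{-1/n}e^{L_0}$ of $x^*$.*
2. *For $n\ge n_0(\varepsilon)$, every $f$, and every initial state, almost surely*
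$$\liminf_{t\to\infty}\frac1t\log\min_k|X_k^{(t)}-x^*|\ \ge\ \liminf_{t\to\infty}\frac{L_t}t\ \ge\ \frac{r-\varepsilon}{\sqrt n}.$$

**Proof** Given the state, the density of a descendant is at most $e^{-nL}\mathrm E e^{-\sum_iY_i}\le C^ne^{-nL}$. Hence generation $t$ has a descendant within distance $\lambda^{-1/n}e^{L_t}/(n+t)$ of $x^*$ with probability at most $(C/(n+t))^n$. The sum over $t$ is $o(1)$. Since $\log(n+t)\le\log n+t/n$, this gives part 1. By Borel–Cantelli it also gives the first inequality of part 2.

The second inequality defines a shift-invariant event. For large $n$ it has probability at least $1/2$ from every state, and therefore probability one by Lévy's zero-one law. □

We next describe one generation from a fixed state. For a descendant before selection, put $u=e^Yz$. Let $R$ be its quantile, that is, the conditional probability that an independent descendant beats it. Then $R$ is uniform on $(0,1)$ and determines the ranking.

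Let $U$ be the $(\mu+1)$-th smallest of $R_1,\dots,R_\lambda$. Its law is $\mathrm{Beta}(\mu+1,\lambda-\mu)$ in every state, and $\mathrm EU^{-2}\le C$. Given $U$, the selected descendants, listed in random order, are independent copies of one descendant conditioned on $K=\{R<U\}$. Unconditionally, a selected descendant has a density $g=g(R)\le\lambda/\mu$ with respect to an unselected one, where $g(x)=\mathrm E[1\{x<U\}/U]$.

The mean selected step and the pressure towards short steps are

$$M=\mathrm E[g\,u],\qquad D=\frac1{\sqrt n}\mathrm E\big[g\,(n-|z|^2)\big].$$

We use Bessel's inequality in the form

$$\mathrm E[WW^{\mathsf T}]\preceq vI\quad\Longrightarrow\quad|\mathrm E[hW]|^2\le v\,\mathrm Eh^2 \tag{6}$$

for a random vector $W$ and a scalar $h$. It gives $|M|\le C$, $|D|\le C$, and $|M-\mathrm E[gz]|=o(1)$.

Let $H(X)$ be the relative entropy of the law of $X$ with respect to a standard normal vector $X^\circ$. Three standard inequalities are needed:

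- $\mathrm Eh(X)\le H(X)+\log\mathrm Ee^{h(X^\circ)}$.
- $\mathrm E[p\log p]-\mathrm Ep\log\mathrm Ep\le\frac12\mathrm E[|\nabla p|^2/p]$ for positive smooth $p=p(X^\circ)$ (Gross, 1975).
- There is a coupling with $\mathrm E|X-X^\circ|^2\le2H(X)$ (Talagrand, 1996).

Fix $U$, and let $p(N,\xi)=\mathrm P(K\mid N,\xi)$ and $p(N)=\mathrm P(K\mid N)$. The event $K$ depends on $(Y,z)$ only through $u$. Differentiating the density of $u$ yields

$$\partial_{\xi_i}p=\tau\,\mathrm E[1_K(z_i^2-1)\mid N,\xi],\qquad \partial_Np=\tau_0\,\mathrm E[1_K(|z|^2-n)\mid N,\xi].$$

So $p(N)$ is $\sqrt{2a}$-Lipschitz, and integration by parts in $N$ gives

$$\mathrm E[gN]=-\sqrt a\,D. \tag{7}$$

Moreover $|\nabla_\xi p|^2\le2\tau^2p$ by (6). For a selected descendant, Gross's inequality gives $H(\xi\mid U,N)\le\tau^2/p(N)$. Its $N$ has density $p(N)/U$ with respect to the normal law, and so

$$\mathrm E\,H(\xi\mid U,N)\le\tau^2\,\mathrm EU^{-1}\le C\tau^2. \tag{8}$$

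The following lemma quantifies Proposition 5 of Hansen (2006) in the presence of selection. Put $b_\mu=b(1-1/\mu)$.

**Lemma 1** *The vector $\Delta=\log\sigma'-\log\sigma$ satisfies $\mathrm E\Delta_i^2\le C\tau^2$, and*
$$\sqrt n\,\mathrm E[L'-L]\ge b_\mu-aD-o(1),\qquad\big|\mathrm E\Delta-\mathrm E[L'-L]\mathbf 1\big|\le C\tau^2.$$

**Proof** The first claim follows from $\langle Y_i\rangle\le\Delta_i\le\langle e^{Y_i}-1\rangle$ and $g\le C$.

By (8) and Talagrand's inequality, we can couple the selected $\xi_k$ with independent standard normal $\xi_k^\circ$, independent of $U$ and the $N_k$, so that $\mathrm E|\xi_k-\xi_k^\circ|^2\le C\tau^2$. Let $\Delta^\circ$ be $\Delta$ with $\xi^\circ$ in place of $\xi$.

The gradient of $(y_k)\mapsto\log\langle e^y\rangle$ has squared norm at most $\mu^{-1}\langle e^{2y}\rangle\langle e^{-2y}\rangle$. At each point of the segment between the coupled arguments, this has expectation at most $C/\mu$, by Hölder's inequality and $g\le C$. Cauchy–Schwarz in each coordinate gives
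$$|\mathrm E\Delta-\mathrm E\Delta^\circ|^2\le\frac{C\tau^2}\mu\sum_{k\le\mu}\mathrm E|\xi_k-\xi^\circ_k|^2\le C\tau^4 .$$
All coordinates of $\mathrm E\Delta^\circ$ are equal, which proves the last claim.

The conditional mean of $\Delta_1^\circ$ is convex and symmetric in $(N_k)$, so it is at least its value when all $N_k$ are replaced by $\langle N\rangle$. Thus $\mathrm E\Delta_1^\circ\ge\tau_0\mathrm E[gN]+h(\tau)$, where $h(x)=\mathrm E\log\langle e^{x\xi_1^\circ}\rangle$. Let $\pi_k$ be the weights proportional to $e^{x\xi_{k,1}^\circ}$ with sum one. Integration by parts gives
$$h'(x)=x\Big(1-\mathrm E\sum_k\pi_k^2\Big)\ge x\big(1-e^{4x^2}/\mu\big).$$
Hence $\sqrt n\,h(\tau)\ge b_\mu-o(1)$, and (7) completes the proof. □

Put $t_0=\sqrt n\log n$. We write $\mathcal E_t$ for any quantity $\epsilon\,(t+t_0)$, where the random variable $\epsilon\ge0$ does not depend on time and tends to zero in probability. If a martingale starts at $W_0=0$ and its increments have second moments at most $v$, then

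$$\mathrm E\sup_t\frac{W_t^2}{(t+t_0)^2}\le\frac{16v}{t_0}. \tag{9}$$

This follows from Doob's inequality for $\sum_j(W_j-W_{j-1})/(j+t_0)$ and summation by parts. Since $n\tau^2=o(t_0)$, Lemma 1 and (9) give, simultaneously for all $s\le t$,

$$\sqrt n\,(L_t-L_s)\ge\sum_{j=s}^{t-1}(b_\mu-aD_j)-\mathcal E_t, \tag{10}$$

$$\frac1{\sqrt n}\sum_{i=1}^n\max_{j\le t}\Big|\log\frac{\sigma_i^{(j)}}{\sigma_i^{(0)}}-(L_j-L_0)\Big|\le\mathcal E_t. \tag{11}$$

In (11) the drifts contribute at most $C\tau^2t$, and (9) is applied to each coordinate.

## 4 Theoretical Results

By (10), it remains to bound the time average of $D$. We first relate $D$ to the way $M$ varies in search space. For $v\in\mathbb R^n$, let $M(v)$ be the value of $M$ after all parents have been translated by $\sigma v$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 2** *For every Borel function $f$, the field $M(v)$ is continuously differentiable, and in every state*
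$$\|\nabla M\|_F\le C\sqrt\lambda,\qquad\big|\operatorname{div}M+\sqrt n\,D\big|\le C\sqrt\lambda\,\log n .$$

**Proof** We have $M=\frac\lambda\mu\mathrm E[1\{1\text{ selected}\}u_1]$. Use the variables $v+u_k$, which together with the recombination choices and the labels determine selection, and differentiate their densities. With $\check u=e^{-Y}z$ we obtain
$$\nabla M=\mathrm E\big[g\,(u\check u^{\mathsf T}-I)\big]+\frac\lambda\mu(\lambda-1)\,\mathrm E\big[1\{1\text{ selected}\}\,u_1\check u_2^{\mathsf T}\big].$$
The first matrix has trace $-\sqrt nD$. The entries of $u\check u^{\mathsf T}-I$ have bounded second moments and are orthogonal except for transposed pairs. By (6), the first matrix has Frobenius norm at most $C$.

Given descendants 1 and 2, the first is selected with probability
$$\mathrm P(B\le\mu-2)+\mathrm P(B=\mu-1)\,1\{R_1<R_2\},\qquad B\sim\mathrm{Bin}(\lambda-2,R_1).$$
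The first summand does not involve descendant 2, and $\mathrm E\check u_2=0$. Further, $(\lambda-1)\mathrm P(B=\mu-1)=\psi(R_1)$, where $\psi\le C\sqrt\lambda$ is the $\mathrm{Beta}(\mu,\lambda-\mu)$ density. The second matrix is therefore $\lambda/\mu$ times
$$\mathrm E\big[\psi(R_1)1\{R_1<R_2\}u_1\check u_2^{\mathsf T}\big]=\mathcal A^*\psi\,\mathcal V\check{\mathcal A}.$$
Here $\mathcal A,\check{\mathcal A}:\mathbb R^n\to L^2(0,1)$ send $e$ to $\mathrm E[e\cdot u\mid R=\cdot\,]$ and $\mathrm E[e\cdot\check u\mid R=\cdot\,]$, and have norm at most $C$. The operator $\mathcal Vh(x)=\int_x^1h$ is the Volterra operator, whose singular values are $2/((2j-1)\pi)$. So the $j$-th singular value of the second matrix is at most $C\sqrt\lambda/j$. Summing these values, and their squares, over $j\le n$ proves both claims. □

On a linear function $M$ is constant, and $D$ is negligible when $\lambda=O(\sqrt n)$. For such $\lambda$, a substantial pressure towards short steps requires a strongly contracting field $M$. The next lemma shows that $M$ and $D$ share one selection intensity.

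**Lemma 3** $\ |M|^2+(a+\frac12)D^2\le c^2+o(1)$.

**Proof** Let $e$ be a unit vector with $e\cdot M=|M|$. The vector
$$\big(e\cdot z,\ (n-|z|^2)/\sqrt{2n},\ -N\big)$$
has identity covariance and converges in law to a standard normal vector in $\mathbb R^3$. Since $\mathrm Eg=1$, any unit linear combination $W$ of its entries satisfies
$$\mathrm E[gW]\le\zeta_\alpha+\tfrac\lambda\mu\mathrm E(W-\zeta_\alpha)_+=c+o(1).$$
By (7), the mean of the vector under $g$ is $(|M|+o(1),\,D/\sqrt2,\,\sqrt aD)$. □

We also need Gaussian integration by parts for vectors that are only roughly Gaussian.

**Lemma 4** *Let $V:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $|V|\le\Gamma$ and $\|\nabla V\|_F\le\Gamma$. Every random vector $G$ with $H(G)<\infty$ satisfies*
$$\big|\mathrm E[G\cdot V(G)-\operatorname{div}V(G)]\big|\le2\Gamma\,(1+H(G)).$$

**Proof** For $\theta=\pm1/(2\Gamma)$ the map $x\mapsto x+\theta V(x)$ is a diffeomorphism. Writing $\varphi$ also for the normal density on $\mathbb R^n$, we get $\int\varphi(x+\theta V)\det(I+\theta\nabla V)\,dx=1$. For $\|A\|_F\le1/2$ we have $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Consequently
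$$\int e^{-\theta(x\cdot V-\operatorname{div}V)}\varphi(x)\,dx\le e^{3/8}.$$
Now apply the first entropy inequality of Section 3 with both signs of $\theta$. □

In the rest of this section we consider two cases. In each we encode a generation by a record $\omega$ and a vector $G\in\mathbb R^n$. Given $\omega$, the vector $G$ only translates the new state, by $wG$ for some $w\in(0,\infty)^n$. We also choose a reference law $\nu$ for $\omega$ that does not depend on the state.

**Case A: $\mu$ is constant, with either recombination.** Let $S$ be the set of selected indices. With sums over all $\lambda$ descendants, put
$$\bar u=\frac{\sum e^{-2Y_k}u_k}{\sum e^{-2Y_k}},\qquad G=\Big(\sum e^{-2Y_k}\Big)^{1/2}\bar u,\qquad w=\sigma\Big(\sum e^{-2Y_k}\Big)^{-1/2}.$$
The record is $\omega=(S,\omega^-)$, where $\omega^-=(J_k,Y_k,u_k-\bar u)_{k\le\lambda}$. The vector $G$ is standard normal and independent of $\omega^-$. Under $\nu$, the part $\omega^-$ keeps its law, and $S$ is independent of it and uniform.

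**Case B: $\mathrm{ES_{IA}}$ with $\mu\to\infty$ and $\mu=O(\sqrt n)$.** Here the state reduces to the centroid and $\sigma$. With sums over the selected descendants, put
$$A_k=\operatorname{diag}\frac{e^{Y_k}}{(\sum_le^{2Y_l})^{1/2}},\qquad G=\sum A_kz_k,\qquad w=\frac\sigma\mu\Big(\sum e^{2Y_k}\Big)^{1/2}.$$
The record is $\omega=(U,(N_k,\xi_k)_{k\le\mu})$. Under $\nu$, the three parts $U$, $(\xi_k)$, and $(N_k)$ are independent, $U$ keeps its law, and the $\xi_k$ are independent standard normal.

To define the law of $(N_k)$ under $\nu$, divide $\mathbb R$ into $\lfloor\sqrt\mu\rfloor$ intervals of equal normal measure. Choose uniformly one of the possible vectors of interval counts for $\mu$ points. Then draw the $N_k$ independently, with the corresponding interval frequencies and the normal law within each interval.

In both cases, let $e^\ell$ be the density of the actual law of $(\omega,G)$ with respect to $\nu\otimes\mathcal N(0,I)$, and let $\eta=\max_{k,i}|Y_{k,i}|$. As $\lambda=O(\sqrt n)$, we have $e^{\eta}\to1$ in every $L^p$, $p<\infty$. Each $w_i/\sigma_i$ lies within a factor $e^{\eta}$ of $\lambda^{-1/2}$ in Case A, and of $\mu^{-1/2}$ in Case B.

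Define $V=(\sigma'/w)M'$, and regard it as a function of $G$ for fixed $\omega$. The diagonal scalings cancel in its divergence, so Lemma 2 gives

$$\operatorname{div}V=-\sqrt n\,D'+o(\sqrt n),\qquad|V|,\ \|\nabla V\|_F\le C\sqrt\lambda\,e^{4\eta}. \tag{12}$$

Fix $\beta>0$ and put
$$\Xi=-\beta\,G\cdot V-\tfrac12\beta^2|V|^2-\ell .$$

**Lemma 5** *In Cases A and B, $\mathrm E\,\Xi^2\le Cn^{3/2}$ and*
$$\mathrm E\,\Xi\ge\beta\sqrt n\,\mathrm ED'-\tfrac12(1+\beta)\mu\big(|M|^2+\beta\,\mathrm E|M'|^2\big)-o(\sqrt n).$$

**Proof** As for any log-likelihood ratio, $\mathrm P(\ell<-x)\le e^{-x}$.

In Case A we have $\ell\le\log\binom\lambda\mu\le C$. Also $H(G\mid\omega)\le-\log\mathrm P(S\mid\omega^-)$, which has a bounded second moment. Both claims follow from (12) and Lemma 4 applied given $\omega$.

Case B takes four steps.

*Step 1: the record has small relative entropy.* Let $\bar p$ be the function obtained by averaging $p(N)$ over each interval. The empirical frequencies maximize the likelihood. Hence, relative to the normal law, the $\nu$-density of $(N_k)$ is at least
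$$(\mu+1)^{-\sqrt\mu}\max\Big\{1,\ \prod_k\bar p(N_k)/U\Big\}. \tag{13}$$
Given $U$, the relative entropy of $(N_k)$ with respect to $\nu$ is thus at most
$$\sqrt\mu\log(\mu+1)+\frac\mu U\int(p\log p-\bar p\log\bar p)\,\varphi .$$
The integral is $o(1)$, because $p$ is $\sqrt{2a}$-Lipschitz and $x\log x$ is uniformly continuous on $[0,1]$. By (8) and the chain rule,
$$\mathrm E\ell\le o(\mu)+\mathrm E\,H(G\mid\omega). \tag{14}$$

*Step 2: given $\omega$, the vector $G$ is a shifted Gaussian up to bounded entropy.* Given $\omega$, the $z_k$ are independent. Let $m_k$ be their means, and let $m=\sum A_km_k$ be the mean of $G$. With all entropies conditional on $\omega$,
$$\tfrac12|m_k|^2+H(z_k-m_k)=H(z_k)\le h_k:=-\log p(N_k,\xi_k).$$
All moments of $h_k$ are bounded, since $\mathrm P(h_k>x)\le e^{-x}\mathrm EU^{-1}$.

We use a version of the inequality of Stam (1959). If the $Z_k$ are independent and centered, and $\sum A_k^2=I$, then
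$$H\Big(\sum A_kZ_k\Big)\le\sum\|A_k\|^2H(Z_k).$$
To see this, let $\varsigma_k$ be the score of $Z_k$ relative to the normal law, which is centered. The relative score of the sum is the conditional expectation of $\sum A_k\varsigma_k$ given the sum. This proves the inequality for relative Fisher information, and integration along the Ornstein–Uhlenbeck flow proves it for $H$. Therefore
$$H(G-m)\le e^{4\eta}\langle h\rangle,\qquad H(G)=\tfrac12|m|^2+H(G-m). \tag{15}$$

*Step 3: the shift.* Since $\|\sqrt\mu A_k-I\|\le e^{2\eta}-1$, the difference between $m/\sqrt\mu$ and the average of the $m_k$ tends to zero in $L^2$. Given $U$, the $m_k$ are independent with mean $\mathrm E[z\mid K]$. Their average differs from this mean by $O(\mu^{-1/2})$ in $L^2$. Finally, by (6),
$$\mathrm E\big|\mathrm E[z\mid K]-\mathrm E[gz]\big|^2\le\int_0^1\operatorname{Var}\frac{1\{x<U\}}U\,dx\le\mathrm E\Big|\frac1U-\frac1\alpha\Big|\to0 .$$
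Hence $\mathrm E|m|^2=\mu|M|^2+o(\mu)$. With (14) and (15), we get $\mathrm E\ell\le\frac12\mu|M|^2+o(\mu)$.

*Step 4: conclusion.* Apply Lemma 4 to $G-m$ given $\omega$. By (12) and (15),
$$\mathrm E[G\cdot V]=-\sqrt n\,\mathrm ED'+\mathrm E[m\cdot V]+o(\sqrt n).$$
Cauchy–Schwarz gives $\sigma_i'/w_i\le\sqrt\mu$, and so $|V|^2\le\mu|M'|^2$. The lower bound on $\mathrm E\,\Xi$ now follows from $m\cdot V\le(|m|^2+|V|^2)/2$.

By (13), $\ell\le\mu\log(1/U)+o(\mu)$, so $\mathrm E\ell^2\le C\mu^2$. The selected tuple has density at most $2^\lambda$ relative to independent unselected descendants, under which $G$ is standard normal. Gaussian concentration then gives $\mathrm E|G|^2\le Cn$. Thus $\mathrm E\,\Xi^2\le Cn\mu\le Cn^{3/2}$. □

We can now bound the selection pressure accumulated over any time interval.

**Proposition 2** *In Cases A and B, suppose that $\mu/\sqrt n\to\kappa\ge0$, and fix $\beta>0$. Simultaneously for all $s\le t$,*
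$$\sum_{j=s}^{t-1}\Big(\beta D_j-\frac\kappa2(1+\beta)^2|M_j|^2\Big)\le\sqrt n\Big(\max_{s\le j\le t}L_j-L_s\Big)+Ct_0+\mathcal E_t . \tag{16}$$

**Proof** Put $x_t=\sum_{j<t}w_jG_j$. The $w_j$ are functions of the records. Recombination commutes with translations, so the state in generation $t$ is a function of $x_t$ and $\omega_0,\dots,\omega_{t-1}$. Given the records, $V_j$ is therefore a function of $x_{j+1}$ alone.

Fix $s<t$ and condition on the history up to generation $s$. Let $Q$ be the law under which the $(\omega_j,G_j)$, $s\le j<t$, are independent with law $\nu\otimes\mathcal N(0,I)$. Let $q$ be the uniform density on the box with center $x_s$ and half-widths $(n+t)^3\max_{s\le j<t}w_{j,i}$. Define
$$Z=q(x_t)\prod_iw_{s,i}\prod_{j=s+1}^{t-1}\frac{\varphi(G_j+\beta V_j)}{\varphi(G_j)} .$$
Given the records, and using $\varphi(G_s)\le1$, the $Q$-expectation of $Z$ is at most
$$\int q(x_t)\prod_{j=s+1}^{t-1}\frac{\varphi\big((x_{j+1}-x_j)/w_j+\beta V_j(x_{j+1})\big)}{\prod_iw_{j,i}}\;dx_{s+1}\cdots dx_t=1 .$$
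The equality holds because the $j$-th factor is a probability density in $x_j$. We integrate in the order $x_{s+1},\dots,x_t$.

Under the actual law we thus have $\mathrm E[Z\exp(-\sum_{j=s}^{t-1}\ell_j)]\le1$. By Markov's inequality and a union bound, with probability $1-O(1/n)$, for all $s<t$,
$$\sum_{j=s+1}^{t-1}\Xi_j\le\ell_s-\log q(x_t)-\sum_i\log w_{s,i}+3\log(n+t).$$

With probability $1-o(1)$ we also have, for all $j$,
$$|G_j|\le(n+j)^2,\qquad\eta_j\le\log(n+j),\qquad\ell_j\le n\log(n+j).$$
These follow from $\mathrm E|G|^2\le Cn$, Gaussian tails, and the upper bounds on $\ell$ in the proof of Lemma 5. Then $x_t$ lies in the box, and
$$\sum_{j=s+1}^{t-1}\Xi_j\le\sum_i\max_{s\le j\le t}\log\frac{\sigma_i^{(j)}}{\sigma_i^{(s)}}+Cn\log(n+t).$$
After division by $\sqrt n$, (11) bounds this by the right side of (16).

On the other hand, by Lemma 5, the variables
$$\frac{\Xi_j}{\sqrt n}-\beta D_{j+1}+\frac\kappa2(1+\beta)\big(|M_j|^2+\beta|M_{j+1}|^2\big)$$
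have conditional means at least $-o(1)$ and second moments $O(\sqrt n)=o(t_0)$. By (9), their sum over $s<j<t$ is at least $-\mathcal E_t$. Since $D$ and $M$ are bounded, shifting the summation index costs only $O(1)$, and (16) follows. □

**Theorem 1** *Consider $\mathrm{ES_{IA}}$ with $\mu/\sqrt n\to\kappa<\kappa_c$. It diverges universally, with rate $r(\kappa)>0$ if $\kappa>0$, and with rate $b(1-1/\mu)$ if $\kappa=0$.*

**Proof** By passing to subsequences we may assume Case A or B. Let $b_\infty=\lim b_\mu$. We first find $\beta,\chi,d_*>0$ such that $r:=b_\infty-ad_*>0$ and, in every state,
$$\beta D-\frac\kappa2(1+\beta)^2|M|^2\ge r+\chi(D-d_*)-o(1). \tag{17}$$

If $\kappa=0$, take $\chi=\beta$ and $d_*=b_\infty/(a+\beta)$. Then $r=\beta d_*$, which tends to $b_\infty$ as $\beta\to\infty$.

If $\kappa>0$, take $d_*=d(y_*)$, so that $r=r(\kappa)$, and take $\beta=1+2r/d_*$. By Lemma 3, the left side of (17) is at least $\Psi(D)-o(1)$, where
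$$\Psi(x)=\beta x-\frac\kappa2(1+\beta)^2\big(c^2-(a+\tfrac12)x^2\big).$$
Equation (3) gives $c^2-(a+\frac12)d_*^2=y_*d_*^2$, and $F(y_*)=0$ gives $2\kappa y_*(r+d_*)=1$. Hence
$$\Psi(d_*)=d_*+2r-2\kappa y_*(r+d_*)^2=r.$$
As $\Psi$ is convex, (17) holds with $\chi=\Psi'(d_*)>0$.

Insert (17) into (16), multiply by $a$, and add $\chi$ times (10). The $D_j$ cancel, leaving
$$\chi\sqrt n(L_t-L_s)+a\sqrt n\Big(\max_{s\le j\le t}L_j-L_s\Big)\ge(a+\chi)\,r\,(t-s)-Ct_0-\mathcal E_t .$$

Choose $s$ to maximize $L_j$ over $j\le t$. Since $r>0$, we obtain
$$\sqrt n\Big(\max_{j\le t}L_j-L_t\Big)\le Ct_0+\mathcal E_t.$$
Now choose $s=0$ and insert this bound. The result is $\sqrt n(L_t-L_0)\ge rt-Ct_0-\mathcal E_t$ for all $t$, which implies the claim. □

## 5 Dominant Recombination

For constant $\mu$, dominant recombination is covered by Case A. Large populations fail for a different reason. The variation produced by recombination hides the length of the mutation from selection.

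**Lemma 6** *Consider $\mathrm{ES_{DA}}$ with $\mu\to\infty$, at any speed. For each $\varepsilon>0$ there is a fixed $m$ such that $\mathrm E|D_m|\le\varepsilon$ for all large $n$.*

**Proof** Measure coordinate $i$ in units of $\sigma^{(0)}_i$. Let $\pi_{t,i}$ be the empirical distribution of this coordinate among the parents of generation $t$. A mutation then adds $\varsigma_iz_i$, where $\varsigma_i=e^{Y_i}\sigma^{(t)}_i/\sigma_i^{(0)}$. By Lemma 1, $\varsigma_i\to1$ in probability for fixed $t$, uniformly in $i$. For a signed measure $\pi$ on $\mathbb R$ put $\Lambda(\pi)=\|\pi*\varphi''\|_{L^1}$.

*Step 1: reduction to one coordinate.* Given the state and $Y$, the pairs $(X_i,z_i)$ of a descendant are independent over $i$. The variables $W_i=\mathrm E[z_i^2-1\mid X_i,Y]$ are therefore conditionally independent and centered. Since $g$ depends only on $X$ and the label, $\sqrt nD=-\mathrm E[g\sum_iW_i]$. This gives
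$$D^2\le\frac Cn\sum_i\mathrm EW_i^2\le\frac Cn\sum_i(\mathrm E|W_i|)^{1/2},$$
where we used $\mathrm E|W_i|^3\le C$. Moreover,
$$\mathrm E\big[|W_i|\bigm|Y\big]=\big\|\pi_{t,i}*\big(\varsigma_i^{-1}\varphi''(\cdot/\varsigma_i)\big)\big\|_{L^1}\le\Lambda(\pi_{t,i})+C\min(1,|\varsigma_i-1|).$$
So it suffices to make $\frac1n\sum_i\mathrm E\Lambda(\pi_{m,i})$ small.

*Step 2: removing selection.* Before selection, the pairs $(J_i,z_i)$ of a descendant are independent over $i$. Conditioning on $K$ has relative entropy $\log(1/U)$, and the relative entropies of the marginals sum to at most this amount. By Pinsker's inequality, their total variation distances $\delta_i$ from the unselected law satisfy $\frac1n\sum_i\mathrm E\delta_i\le C/\sqrt n$.

Fix $i$. Given the past and $U$, couple the pair of each selected descendant maximally with an unselected pair, independently over descendants. The unselected pairs drive a neutral process with the same initial positions. In it, each of $\mu$ particles picks a uniform parent and adds a standard normal number. Let $\pi^\circ_t$ be its empirical distribution.

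Consider the expected average of $\min(1,|x_k-x_k^\circ|)$ over corresponding particles. It grows in one generation by at most $\mathrm E\delta_i+o(1)$, because the neutral parent is uniform and $\varsigma_i\to1$. Up to a constant factor it bounds $\mathrm E|\Lambda(\pi_{t,i})-\Lambda(\pi_t^\circ)|$. It therefore remains to prove, uniformly in the initial positions, that
$$\lim_{m\to\infty}\limsup_{\mu\to\infty}\mathrm E\Lambda(\pi_m^\circ)=0. \tag{18}$$

*Step 3: the neutral process.* Given generation $j$, the next particles are independent with law $q=\pi_j^\circ*\varphi$. Let $e_j=\pi^\circ_{j+1}-q$. A variance bound shows that the restriction of $e_j$ to a unit interval $I$ contributes at most $C\sqrt{q(I)/\mu}$ to the conditional mean of $\Lambda(e_j)$. Thus, for any union $A$ of unit grid intervals determined by generation $j$,
$$\mathrm E\Lambda(e_j)\le C\,\mathrm Eq(A^c)+C\sqrt{\mathrm E|A|/\mu},$$
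where $|A|$ is its length.

Let $A$ consist of the grid intervals within distance $j^{3/4}$ of an initial particle that still has descendants in generation $j$. For fixed $j$ and $\mu\to\infty$, the survival probability of an initial particle tends to that of a critical Poisson branching process, which is at most $C/j$. So $\mathrm E|A|/\mu\le Cj^{-1/4}$ for large $\mu$.

A particle of generation $j+1$ has an $\mathcal N(0,j+1)$ displacement from its initial ancestor, so $\mathrm Eq(A^c)\le Cj^{-1/2}$. Together, $\limsup_\mu\mathrm E\Lambda(e_j)\le Cj^{-1/8}$.

Convolution with $\varphi$ does not increase $\Lambda$, and $l$ convolutions of a probability measure leave $\Lambda\le C/l$. For $l<m$ we get
$$\Lambda(\pi^\circ_m)\le\frac Cl+\sum_{j=m-l}^{m-1}\Lambda(e_j).$$
Letting $\mu$, then $m$, then $l$ tend to infinity proves (18). □

**Theorem 2** *For every sequence of parent numbers $\mu\ge2$, $\mathrm{ES_{DA}}$ diverges universally with rate $b(1-1/\mu)$.*

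**Proof** By passing to subsequences, we may assume that $\mu$ is constant or tends to infinity. If it is constant, we are in Case A, and the proof of Theorem 1 with $\kappa=0$ applies unchanged.

If $\mu\to\infty$, Lemma 6 holds from every state. Hence the conditional mean of $|D_{j+m}|$ given generation $j$ is at most $\varepsilon$. Applying (9) along each residue class modulo $m$ gives $\sum_{j<t}|D_j|\le\varepsilon t+\mathcal E_t$. The claim follows from (10). □

**Corollary 1** *For every $\alpha_0>0$ there is an $n_0$ with the following property. If $n\ge n_0$, $\mu\ge2$, and $\alpha_0\le\mu/\lambda\le1-\alpha_0$, then the search points of $\mathrm{ES_{DA}}$ tend to infinity geometrically fast, almost surely, on every Borel function and from every initial state.*

**Proof** A sequence of counterexamples with $n\to\infty$ has a subsequence satisfying Assumption 2. This contradicts Theorem 2 and Proposition 1. □

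## 6 Results on the Sphere Model

We now justify (4), which shows that Theorem 1 is sharp.

**Theorem 3** *Consider $\mathrm{ES_{IA}}$ on $f(x)=|x|^2$ with $\mu/\sqrt n\to\kappa\in(0,\infty)$. Let all initial step-sizes equal $e^{L_0}$, and let the initial centroid satisfy $\max_i|x_i^{(0)}|\le C_0e^{L_0}$ for a constant $C_0$. Suppose that $T/\sqrt n\to\infty$ and $T\le n^\gamma$, where $1/2<\gamma<1$. Then, in probability,*
$$\frac{\sqrt n}T(L_T-L_0)\to r(\kappa),\qquad\frac{|x^{(T)}|^2}{ne^{2L_T}}\to y_* .$$

**Proof** Put $\rho=\sigma e^{-L}$, $v=xe^{-L}$, $y=|v|^2/n$, and $\vartheta=(1-\gamma)/4<1/8$. Call a state regular if
$$\max_i|\log\rho_i|\le1/\log n,\qquad\max_i|v_i|\le n^\vartheta,\qquad y\le C_0^2+y_*+1 .$$
The estimates below are uniform over regular states and over $i$.

*Step 1: one selected descendant.* Fix $U$ with $|U-\alpha|\le n^{-1/8}$. The opposite event has superpolynomially small probability. We may also condition on $|\tau_0N|\le1$ and $|\tau\xi_j|\le1$ for all $j$. This preserves independence and changes the expectations below by $O(n^{-2})$.

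Let $\Phi$ be the variable $\sum_j(v_j+\rho_ju_j)^2$, centered and divided by $\sqrt n$. Then
$$\Phi_i=\Phi-(2v_i\rho_iu_i+\rho_i^2u_i^2)/\sqrt n$$
does not involve $(\xi_i,z_i)$. Given $Y$, it is a sum of independent terms. Its conditional mean is $2\sqrt aN+o(1)$ and its conditional variance is $2+4y+o(1)$, both in probability. Lindeberg's condition holds because $\max_j|v_j|=o(\sqrt n)$.

The conditional characteristic function has modulus at most $(1+\theta^2/(Cn))^{-(n-1)/4}\le C/(1+\theta^2)$. By Fourier inversion, the density of $\Phi_i$ given $N$ is bounded by $C$. For bounded $N$, it is uniformly within $o(1)$ of the $\mathcal N(2\sqrt aN,\,2+4y)$ density. In particular $K=\{\Phi<q\}$, where $q=-\zeta_\alpha\sqrt{2+4a+4y}+o(1)$.

Changing the sign of $u_i$ moves the threshold for $\Phi_i$ by $4v_i\rho_iu_i/\sqrt n$. Symmetrizing in this sign and using the convergence of densities, we obtain
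$$\mathrm E[u_i\mid K]=-\big(d(y)+o(1)\big)\frac{v_i}{\sqrt n}+O(n^{-2}). \tag{19}$$

The joint normal limit of $(N,\Phi)$ gives $\mathrm E[N\mid K]=-\sqrt a\,d(y)+o(1)$. By the density bound, $\mathrm P(K\mid N,\xi_i,z_i)$ is Lipschitz in $\xi_i$ with constant $C\tau(|v_iz_i|+z_i^2)/\sqrt n$. Its covariance with $e^{\tau\xi_i}$, taken over $\xi_i$, therefore has mean absolute value $O(\tau^2n^{\vartheta-1/2})$. Consequently
$$\mathrm E[e^{Y_i}\mid K]=e^{\tau^2/2}\mathrm E[e^{\tau_0N}\mid K]+O(n^{\vartheta-1})=1+\frac{b-a\,d(y)+o(1)}{\sqrt n}. \tag{20}$$
The leading term of the middle expression does not depend on $i$.

*Step 2: one generation.* Given $U$, the quantities $\langle e^{Y_i}\rangle$ and $\langle u_i\rangle$ are averages of $\mu$ independent terms. Their fluctuations are $O(n^{-1/2})$ and $O(n^{-1/4})$, respectively, in every fixed $L^p$. Since $|u|^2/n\to1$ in $L^2$, (19) also gives $\mathrm E|\rho\langle u\rangle|^2/n=(1+o(1))/\mu$.

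Insert these estimates, (19), and (20) into $\Delta=\log\langle e^Y\rangle$ and $v'=(v+\rho\langle u\rangle)e^{L-L'}$. We obtain the following increments.

| Quantity | Mean increment | Order of the increment in $L^p$ |
|---|---|---|
| $L$ | $(b-a\,d(y)+o(1))/\sqrt n$ | $n^{-1/2}$ |
| $\log\rho_i$ | $O(n^{\vartheta-1})$ | $n^{-1/2}$ |
| $v_i$ | $-(b+(1-a)d(y)+o(1))\,v_i/\sqrt n+O(n^{-3/4})$ | $n^{-1/4}$ |
| $y$ | $(F(y)+o(1))/\sqrt n$ | $n^{-1/2}$ |

*Step 3: $T$ generations.* Stop the process at its first irregular state. Apply Burkholder's inequality with large $p$, and take a union bound over coordinates and intervals $[s,t]\subset[0,T]$. With probability $1-o(1)$, the martingale part of every change over $[s,t]$ is at most $n^{\vartheta/2}\sqrt{t-s}$ times the entry in the last column. On this event all single increments are $o(1)$. Writing $h=(t-s)/\sqrt n$, we also have the following.

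- Throughout, $|\log\rho_i|\le Cn^{-3\vartheta}+n^{-3\vartheta/2}=o(1/\log n)$.
- On an interval where $|v_i|\ge n^\vartheta/2$, it increases by at most $-bn^\vartheta h/4+n^{\vartheta/2}\sqrt h\le C$. So it never reaches $n^\vartheta$.
- Fix a small $\delta>0$. On an interval where $|y-y_*|\ge\delta$, this distance changes by at most $-c_\delta h+n^{\vartheta/2-1/4}\sqrt h\le-c_\delta h/2+o(1)$, for some $c_\delta>0$.

The process is therefore not stopped, and after $C_\delta\sqrt n$ generations $y$ stays within $2\delta$ of $y_*$. The martingale part of $L_T$ has standard deviation $O(\sqrt{T/n})=o(T/\sqrt n)$. Summing the first row of the table and letting $\delta\to0$ completes the proof. □

For $\kappa>\kappa_c$ we have $r(\kappa)<0$. After $n^\gamma$ generations, the distance to the optimum is then
$$\exp\Big(L_0-\big(|r(\kappa)|+o(1)\big)n^{\gamma-1/2}\Big).$$
For $\kappa<\kappa_c$, by Proposition 1, with probability tending to one no search point ever comes within $n^{-C}e^{L_0}$ of the optimum, whatever the fitness function.

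## 7 Summary and Conclusions

Hansen (2006) suggested that the bias of arithmetic recombination explains the divergence of self-adaptation, and he named two mechanisms that might offset it. For large dimension we have determined the limits of both, on all fitness functions at once.

- With dominant recombination, selection cannot offset the bias at any population size. To leading order, the step-sizes grow at least as fast as under random selection.
- Intermediate recombination helps only when $\mu$ is at least of order $\sqrt n$. Below $\kappa_c\sqrt n$ the strategy still diverges on every function. This includes all constant and logarithmic population sizes with $\mu\ge2$.

On any function that tends to infinity with $|x|$, divergence means that the fitness of the whole population tends to infinity. The cause is the scaling of the learning rates: the bias is governed by $\tau^2$, and the response to selection by the much smaller $\tau_0^2$.

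The results have three limitations. They are asymptotic and give no numerical value for $n_0$, so they do not certify the particular runs of Kursawe (1995). They concern averaging of the step-sizes over all $\mu$ parents. Finally, Theorems 1 and 2 hold for all time, whereas Theorem 3 stops before $n$ generations, at which point the step-sizes may begin to differ appreciably. We do not claim convergence as $t\to\infty$ for $\kappa>\kappa_c$.

For the design of step-size rules, the results support Hansen's recommendation that any bias under random selection be quantified. Checking that selection can overcome the bias within one generation is not enough, because the pressure available in the long run is limited by (16).

## References

Auger, A. (2005). Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science*, 334:35–69.

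Bäck, T. and Schwefel, H.-P. (1993). An overview of evolutionary algorithms for parameter optimization. *Evolutionary Computation*, 1(1):1–23.

Beyer, H.-G. (2001). *The Theory of Evolution Strategies*. Springer.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69. Springer.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.

Hansen, N. (2006). An analysis of mutative σ-self-adaptation on linear fitness functions. *Evolutionary Computation*, 14(3):255–275.

Kursawe, F. (1995). Towards self-adapting evolution strategies. In *Proceedings of the IEEE International Conference on Evolutionary Computation*, pages 283–288.

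Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

Meyer-Nieberg, S. (2007). *Self-Adaptation in Evolution Strategies*. PhD thesis, Universität Dortmund.

Mustonen, V. and Lässig, M. (2010). Fitness flux and ubiquity of adaptive evolution. *Proceedings of the National Academy of Sciences*, 107:4248–4253.

Omeradzic, A. and Beyer, H.-G. (2024). Mutation strength adaptation of the $(\mu/\mu_I,\lambda)$-ES for large population sizes on the sphere function. arXiv:2408.09761.

Rudolph, G. (2001). Self-adaptive mutations may lead to premature convergence. *IEEE Transactions on Evolutionary Computation*, 5(4):410–414.

Schwefel, H.-P. (1995). *Evolution and Optimum Seeking*. Wiley.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112.

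Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.

Touré, C., Auger, A., and Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86:163–203.
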